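# Stochastic Separated Continuous Conic Programming: The Exact Duality Gap and a Sharp Condition for Strong Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong duality for *stochastic separated continuous conic programming* (SSCCP) is known for strongly feasible programs whose cones grow from stage to stage and whose control rewards are preserved in expectation. We determine what replaces these compatibility assumptions. For a strongly feasible SSCCP on a finite scenario tree, the duality gap equals the gain from allowing impulses at the switching times. The gap vanishes if a finite-dimensional inequality holds at every junction of the tree. Conversely, a junction of such a program that violates the inequality also occurs in a strongly feasible two-stage program with a positive gap. Under a regularity assumption satisfied by all polyhedral cones, uniform discretization with $m$ intervals per stage has error $O(1/m)$. The sufficiency and approximation results extend to uniformly strictly feasible two-stage programs with arbitrarily distributed bounded vectors and finitely many possible matrices and cones.

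## 1. Introduction

Many planning problems run in continuous time and have data that change when new information arrives. Wang [1] introduced SSCCP to model such problems, as a stochastic version of *separated continuous conic programming* (SCCP) [2]. We formulate it on a finite scenario tree whose root $o$ is not a leaf.

Node $n$ has probability $\pi_n>0$ and occupies a time interval $[S_n,T_n]$ of length $\tau_n>0$. Its children $j\in\mathrm{ch}(n)$ start at $S_j=T_n$ and have conditional probabilities $\theta_j=\pi_j/\pi_n$. We have $\pi_o=1$, $S_o=0$, and $T_n=T$ at the leaves. The problem is

$$
\begin{aligned}
(P)\quad\max\ &\sum_n\pi_n\int_{S_n}^{T_n}\big[\kappa_n(t)'u_n(t)+d_n'x_n(t)\big]dt+\sum_{n\text{ leaf}}\pi_ne_n'y_n(T)\\
\text{s.t. }&\dot y_n=a_n-G_nu_n,\qquad y_n-F_nx_n\in\mathcal K_{1n},\qquad b_n-H_nu_n\in\mathcal K_{2n},\\
&u_n\in\mathcal K_{3n},\qquad x_n\in\mathcal K_{4n}\qquad\text{on }[S_n,T_n],\\
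&y_o(0)=\alpha,\qquad y_j(T_n)=y_n(T_n)\quad(j\in\mathrm{ch}(n)).
\end{aligned}\tag{1}
$$

Here $\kappa_n(t)=\gamma_n+(T-t)c_n$, the $\mathcal K_{in}$ are closed convex cones, $u_n,x_n$ are bounded and measurable, and $y_n$ is Lipschitz. The terminal rewards $e_n$ could be absorbed into the $\gamma_n$, but it is convenient to keep them.

The main theorem of [1], Theorem 11, treats a root with two children, common matrices $G,F,H$, and $e=0$. It assumes that two auxiliary conic programs are strongly feasible with finite values, and that

$$
\mathcal K_{io}\subseteq\mathcal K_{ij}\quad(i=1,\dots,4,\ j=1,2),\qquad \sum_j\theta_j\gamma_j=\gamma_o,\qquad\sum_j\theta_jc_j=c_o.\tag{2}
$$

It concludes that uniform primal and dual discretizations with $m$ intervals per stage differ by $O(1/m)$, so that strong duality holds. The ten conditions in (2) forbid any cone from shrinking and any expected change in the control rewards.

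We identify what strong duality actually requires. For strongly feasible programs, in the sense of Section 4, our results are as follows.

1. Without any compatibility assumption, the duality gap equals the value of allowing impulses at the switching times (Theorem 5).
2. There is no gap if every junction satisfies a finite-dimensional condition (J). No weaker condition on a junction gives this guarantee (Theorem 6). Condition (J) follows from (2). It also holds for arbitrary cones and rewards when the control sets are bounded (Corollary 7).
3. For regular programs, which include all polyhedral ones, both uniform discretizations have error $O(1/m)$ (Theorem 5).
4. The gap formula, the sufficiency of (J), and the error bound for regular programs extend to two-stage programs with infinitely many scenarios. This needs bounded data, finitely many matrices and cones, and uniform strict feasibility (Theorem 9).

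Two qualifications apply. First, the necessity of (J) concerns all programs sharing a junction; an individual program may violate (J) and have no gap. Second, our duality theorem strictly contains that of [1], but for nonregular programs satisfying its hypotheses we do not recover its estimate for uniform partitions. Section 6 shows that this estimate can fail for nonregular programs once (2) is weakened to (J).

Section 2 reviews earlier work and gives an example with a gap. Section 3 introduces the dual, two relaxations, and the discretizations. Section 4 treats strong feasibility, and Section 5 proves the duality theorems. Section 6 concerns approximation, and Section 7 concludes.

## 2. Literature Review

Continuous linear programming goes back to Bellman [3], and its separated form to Anderson [4]. Pullan [5] developed a duality theory for the separated problem with bounded controls, using a dual whose variables may jump. Weiss [6] worked with a symmetric dual. Shindin and Weiss [7, 8] allowed measures on both sides. For linear programs with constant coefficients, they showed that primal and dual feasibility imply strong duality, with impulses needed only at $0$ and $T$.

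Wang, Zhang, and Yao [2] introduced SCCP and proved strong duality through discretization. Wang then considered piecewise constant data [9] and the stochastic model [1]. We borrow a device from [1, 2]: the objective of the primal discretization is altered so that its conic dual has the constraints of the dual discretization.

That state constraints produce jumps in dual trajectories is classical; see Rockafellar [10, 11] and Pennanen and Perkkiö [12]. Gaps between a control problem and its impulsive extension are also an established subject; see Fusco and Motta [13]. The equalities in Theorem 5 belong to this tradition. Their particular feature is that jumps occur only at the switching times and all other variables stay bounded. We know of no earlier version of the junction condition or of its converse.

### 2.1. A Motivating Example

In this example subscripts denote coordinates. Take one scenario, with stages $[0,1]$ and $[1,2]$. All cones are nonnegative orthants, $a=c=e=0$, $F=H=0$, $b=1$, $d=-1$, and

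$$
\alpha=\begin{pmatrix}1\\2\end{pmatrix},\quad G=\begin{pmatrix}1&-1\\1&0\end{pmatrix},\quad \gamma=\begin{pmatrix}2\\-3\end{pmatrix}\text{ in stage 1},\quad\gamma=\begin{pmatrix}-1\\-1\end{pmatrix}\text{ in stage 2}.
$$

A trader holds one unit of stock and a quota for selling two. The controls $u_1,u_2$ are the rates of sale and purchase. Stage 2 earns nothing positive. If $U$ is the total control in stage 1, that stage earns $2U_1-3U_2\le2(U_1-U_2)\le2$. The primal value is therefore $2$.

The dual (3) below minimizes $\alpha'\lambda(0)$ over nonincreasing Lipschitz functions with $\lambda(2)=0$ and $G'\lambda\ge\gamma$. At time 1 the constraints of both stages apply, so $\lambda_1(1)+\lambda_2(1)\ge2$ and $\lambda_1(1)\le1$. Hence $\alpha'\lambda(0)\ge\alpha'\lambda(1)\ge3$, with equality for $\lambda(t)=\min(1,2-t)(1,1)'$. The dual value is $3$.

Both programs are strongly feasible: use small positive controls in the primal, and $\lambda(1)=(1/2,2)'$ in the dual. If the scenario is duplicated, the only hypothesis of [1, Theorem 11] that fails is the condition on $\gamma$ in (2).

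The missing unit is the profit from selling short just before time 1 and buying back just after it. The primal forbids this trade, but the dual cannot charge for a violation of zero duration. We shall see that under strong feasibility every gap arises in this way.

## 3. The Dual and Discretizations

### 3.1. The Dual

The dual of (1) is

$$
\begin{aligned}
(D)\quad\min\ &\alpha'\lambda_o(0)+\sum_n\pi_n\int_{S_n}^{T_n}\big[a_n'\lambda_n(t)+b_n'q_n(t)\big]dt\\
\text{s.t. }&\dot\lambda_n=-p_n,\qquad G_n'\lambda_n+H_n'q_n-\kappa_n\in\mathcal K_{3n}^*,\qquad F_n'p_n-d_n\in\mathcal K_{4n}^*,\\
&p_n\in\mathcal K_{1n}^*,\qquad q_n\in\mathcal K_{2n}^*\qquad\text{on }[S_n,T_n],\\
&\lambda_n(T)=e_n\text{ at leaves},\qquad\lambda_n(T_n)=\sum_{j\in\mathrm{ch}(n)}\theta_j\lambda_j(T_n)\text{ otherwise},
\end{aligned}\tag{3}
$$

with $p_n,q_n$ bounded and measurable and $\lambda_n$ Lipschitz. This is the dual of [1] after reversing time, dividing the variables by the node probabilities, and integrating by parts. Imposing constraints on closed rather than half-open intervals changes nothing, because the variables are bounded and the cones are closed.

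*Notation and Conventions.* We write $v(\cdot)$ for optimal values and omit the node index when the node is fixed. A triple $(\mathcal K,A,\mathcal L)$ of two cones and a matrix *generates* the cone $\operatorname{cl}(\mathcal K+A\mathcal L)$. A *witness* for $z$ is a vector $w\in\mathcal L$ with $z-Aw\in\mathcal K$. Each node has two triples, $(\mathcal K_1,F,\mathcal K_4)$ and $(\mathcal K_3^*,-H',\mathcal K_2^*)$. They generate $X$ and $R^*$, where

$$
\begin{aligned}
X&=\operatorname{cl}(\mathcal K_1+F\mathcal K_4),&X^*&=\{\eta\in\mathcal K_1^*:F'\eta\in\mathcal K_4^*\},\\
R&=\{r\in\mathcal K_3:-Hr\in\mathcal K_2\},&R^*&=\operatorname{cl}(\mathcal K_3^*-H'\mathcal K_2^*).
\end{aligned}\tag{4}
$$

We call the elements of $R$ *impulses*.

A *junction* consists of a nonleaf node $n$ and its children. At a junction, $j$ ranges over the children, $k$ ranges over $n$ and the children, and $\bar\kappa_k=\kappa_k(T_n)$. A *state transition* is a family $(y_k,r_k)$ with

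$$
y_k\in X_k,\qquad r_k\in R_k,\qquad y_j=y_n-G_nr_n-G_jr_j.\tag{5}
$$

The intermediate state $z=y_n-G_nr_n$ is unconstrained. A *price transition* is a family $(\lambda_k,\eta_k)$ with

$$
G_k'\lambda_k-\bar\kappa_k\in R_k^*,\qquad\eta_k\in X_k^*,\qquad\lambda_n=\eta_n+\sum_j\theta_j(\lambda_j+\eta_j).\tag{6}
$$

The *pairing* of two such transitions is

$$
B=\pi_n(\lambda_n'y_n-\bar\kappa_n'r_n)-\sum_j\pi_j(\lambda_j'y_j+\bar\kappa_j'r_j).\tag{7}
$$

Substituting $y_n=z+G_nr_n$ and $y_j=z-G_jr_j$ gives

$$
B=\sum_k\pi_k\big[(G_k'\lambda_k-\bar\kappa_k)'r_k+\eta_k'z\big].\tag{8}
$$

Thus $B\ge0$ if all $\eta_k$ vanish, or if $z\in\bigcap_kX_k$.

We define two relaxations.

- In $P^+$, the linking equations at each junction are replaced by (5), with $y_k=y_k(T_n)$ and new variables $r_k$. The reward $\sum_k\pi_k\bar\kappa_k'r_k$ is added to the objective.
- In $D^+$, the linking equation at each junction is replaced by (6), with $\lambda_k=\lambda_k(T_n)$ and new variables $\eta_k$. The objective is unchanged.

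**Proposition 1.** *Feasible solutions of $P^+$ and $D^+$ with objective values $V$ and $V^*$ satisfy $V^*-V\ge\sum_{\rm junctions}B$. In particular,*

$$
v(P)\le v(D^+)\le v(D),\qquad v(P)\le v(P^+)\le v(D).\tag{9}
$$

*Proof.* In each node, almost everywhere,

$$
\begin{aligned}
a'\lambda+b'q-\kappa'u-d'x-\frac{d}{dt}(\lambda'y)={}&p'(y-Fx)+x'(F'p-d)\\
&+q'(b-Hu)+u'(G'\lambda+H'q-\kappa)\ \ge0.
\end{aligned}
$$

Integrate, multiply by $\pi_n$, and sum. The boundary terms at $0$ and $T$ complete the two objectives. The remaining boundary terms and the impulse rewards form the pairings (7). For solutions of $P$ or of $D$, the pairings are nonnegative by (8). □

### 3.2. The Discretizations

In each node put $h=\tau_n/m$ and $t_i=S_n+ih$. Let $P_m$ be the restriction of $P$ in which, within each node, $u$ is piecewise constant and $x$ is continuous and piecewise linear on this grid. Write $\hat u_i=\int_{t_{i-1}}^{t_i}u$, $\hat x_i=x(t_i)$, and $\hat y_i=y(t_i)$. By convexity, the constraints within a node reduce to

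$$
\hat y_i=\hat y_{i-1}+ha-G\hat u_i,\quad hb-H\hat u_i\in\mathcal K_2,\quad\hat u_i\in\mathcal K_3\qquad(1\le i\le m),\tag{10}
$$

$$
\hat y_i-F\hat x_i\in\mathcal K_1,\quad\hat x_i\in\mathcal K_4\qquad(0\le i\le m).\tag{11}
$$

The integral in the objective becomes

$$
\sum_{i=1}^m\Big[\big(\kappa(t_{i-1})-\tfrac h2c\big)'\hat u_i+\tfrac h2d'(\hat x_{i-1}+\hat x_i)\Big].\tag{12}
$$

Define $D_m$ in the same way, with $p$ piecewise constant and $q$ continuous and piecewise linear. Its constraints within a node are

$$
\hat\lambda_{i-1}=\hat\lambda_i+\hat p_i,\quad F'\hat p_i-hd\in\mathcal K_4^*,\quad\hat p_i\in\mathcal K_1^*\qquad(1\le i\le m),\tag{13}
$$

$$
G'\hat\lambda_i+H'\hat q_i-\kappa(t_i)\in\mathcal K_3^*,\quad\hat q_i\in\mathcal K_2^*\qquad(0\le i\le m),\tag{14}
$$

and its integral is

$$
\frac h2\sum_{i=1}^m(\ell_{i-1}+\ell_i),\qquad\ell_i=a'\hat\lambda_i+b'\hat q_i.\tag{15}
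$$

Both are finite conic programs, with $v(P_m)\le v(P)$ and $v(D)\le v(D_m)$. Unlike the discretizations in [1], they do not link $x$ or $q$ across junctions.

## 4. Strong Feasibility

We call an SSCCP *strongly feasible* if $P_1$ and $D_1$ have feasible solutions at which every cone constraint holds in the interior of its cone. As in [1], there are two exceptions: (11) at time $0$ and (14) at time $T$ need only hold. We call these solutions the *reference solutions* and mark them with a superscript $\circ$. In each node $u^\circ,p^\circ$ are constant and $x^\circ,y^\circ,q^\circ,\lambda^\circ$ are affine.

Fix $\rho>0$ with the following properties.

- The $\rho$-ball around $y^\circ-Fx^\circ$ lies in $\mathcal K_1$, except possibly before the midpoint of the root interval.
- The $\rho$-ball around $G'\lambda^\circ+H'q^\circ-\kappa$ lies in $\mathcal K_3^*$, except possibly after the midpoint of a leaf interval.

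We call the SSCCP *regular* if there is $L$ such that, for both triples at every node, each $z$ in the generated cone has a witness of norm at most $L|z|$. Polyhedral programs are regular by Hoffman's error bound [14]. Without regularity we use the following substitute.

**Lemma 2.** *Let $(\mathcal K,A,\mathcal L)$ generate $Z$, and let $w^\circ\in\mathcal L$ satisfy $z^\circ-Aw^\circ\in\operatorname{int}\mathcal K$. For each $\sigma\in(0,1]$ and $M>0$ there is $W$ such that $(1-\sigma)z+\sigma z^\circ$ has a witness of norm at most $W$ whenever $z\in Z$ and $|z|\le M$.*

*Proof.* Let the $\rho_0$-ball around $z^\circ-Aw^\circ$ lie in $\mathcal K$. Cover the compact set $\{z\in Z:|z|\le M\}$ by finitely many balls of radius $\sigma\rho_0$ with centers $z^l\in\mathcal K+A\mathcal L$. Choose a witness $w^l$ for each center. If $z$ lies in the $l$th ball, then $(1-\sigma)w^l+\sigma w^\circ$ is the required witness. □

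**Lemma 3.** *The hypotheses of [1, Theorem 11] imply strong feasibility.*

*Proof.* Strongly feasible solutions of the two auxiliary programs of [1], together with the initial values required there, supply everything except $x_j^\circ(T_o)$ and $q_o^\circ(T_o)$. Put

$$
x_j^\circ(T_o)=x_o^\circ(T_o),\qquad q_o^\circ(T_o)=\sum_j\theta_jq_j^\circ(T_o).
$$

The first choice is strictly feasible by the inclusions in (2). By the equalities in (2), the root's slack in (14) at time $T_o$ is the average of the children's slacks. Since $\mathcal K_{ij}^*\subseteq\mathcal K_{io}^*$, the second choice is also strictly feasible. □

From now on, $C$ denotes constants depending only on $T$, $\min_n\tau_n$, $\rho$, bounds on the norms of the data and reference solutions, and $L$ in the regular case. They do not depend on $m$, the probabilities, or the number of nodes. The depth of the tree is at most $T/\min_n\tau_n$.

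## 5. Strong Duality

We compare the discretizations through a *mixed program*, which has two versions. In each node its variables are $\hat u_i,\hat x_i$ for $1\le i\le m$ and impulses $r^-,r^+\in R$. We set $r^-=0$ at the root and $r^+=0$ at the leaves. The incoming state $y^{\rm in}$ is $\alpha$ at the root and the parent's $y^{\rm out}$ elsewhere, and

$$
\hat y_0=y^{\rm in}-Gr^-,\qquad y^{\rm out}=\hat y_m-Gr^+.
$$

We impose (10), then (11) for $i\ge1$, and $\hat y_0\in X$ at nonroot nodes. This defines *version II*. *Version I* also requires $r^-=0$ everywhere and $y^{\rm out}\in X$ at nonleaf nodes. Both versions maximize

$$
\sum_n\pi_n\Big[\kappa(t_0)'r^-+\sum_{i=1}^m\big(\kappa(t_{i-1})'\hat u_i+hd'\hat x_i\big)+\kappa(t_m)'r^+\Big]+\sum_{n\text{ leaf}}\pi_ne'\hat y_m.\tag{16}
$$

The conic dual, with multipliers divided by $\pi_n$, has variables $\hat p_i$ for $1\le i\le m$, $\hat q_i$ for $0\le i<m$, and $\eta^-,\eta^+\in X^*$. The last two are the multipliers of $\hat y_0\in X$ and $y^{\rm out}\in X$, and are zero where those constraints are absent. Put $\lambda^{\rm out}=e$ at leaves, $\lambda^{\rm out}=\sum_j\theta_j\lambda_j^{\rm in}$ elsewhere, and

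$$
\hat\lambda_m=\lambda^{\rm out}+\eta^+,\qquad\lambda^{\rm in}=\hat\lambda_0+\eta^-.
$$

The dual constraints are:

- (13), and (14) for $i<m$;
- $G'\hat\lambda_m-\kappa(t_m)\in R^*$ at nonleaf nodes;
- in version II, $G'\lambda^{\rm in}-\kappa(t_0)\in R^*$ at nonroot nodes.

The dual objective is $\alpha'\lambda_o^{\rm in}+\sum_n\pi_nh\sum_{i<m}\ell_i$. For a feasible pair, the dual value minus the primal value equals

$$
\begin{aligned}
\sum_n\pi_n\Big\{&\sum_{i=1}^m\big[\hat u_i'(G'\hat\lambda_{i-1}-\kappa(t_{i-1}))+hb'\hat q_{i-1}\big]+\sum_{i=1}^m\big[\hat p_i'\hat y_i-hd'\hat x_i\big]\\
&+(G'\lambda^{\rm in}-\kappa(t_0))'r^-+(G'\hat\lambda_m-\kappa(t_m))'r^++\hat y_0'\eta^-+(y^{\rm out})'\eta^+\Big\}.
\end{aligned}\tag{17}
$$

Each square bracket and each of the last four terms is nonnegative.

**Lemma 4.** *Assume strong feasibility. In either version, the mixed program and its dual have the same finite value. For a feasible pair whose values differ by at most a constant $C$, there are numbers $M_n\ge1$ with $\sum_n\pi_nM_n\le C$ (for a larger $C$) such that $M_n$ bounds the following quantities from above:*

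*(i) at every node, $|\hat y_0|$, $|\hat\lambda_m|$, $\ c'\sum_i\hat u_i+d'\hat x_m$, and $-\ell_0$;*

*(ii) at nonleaf nodes, $|r^+|$, $|y^{\rm out}|$, and $d'\hat x_m$;*

*(iii) at nonroot nodes, $|\lambda^{\rm in}|$.*

*Proof.* Sample the reference solutions on the grid and set $r^\pm=\eta^\pm=0$. This gives a feasible pair with values in $[-C,C]$.

We use the conic duality theorem in the following form; see [15]. If $\sup\{f'w:w\in\mathcal L,\ g-Aw\in\mathcal K\}$ is finite and $g-Aw\in\operatorname{int}\mathcal K$ for some $w\in\mathcal L$, then it equals $\min\{g'\mu:\mu\in\mathcal K^*,\ A'\mu-f\in\mathcal L^*\}$. We place the conditions $r^\pm\in R$, $\hat u_i\in\mathcal K_3$, and $\hat x_i\in\mathcal K_4$ in $\mathcal L$. The sampled primal solution satisfies all other cone constraints strictly. Hence the two values agree and lie in $[-C,C]$.

*Primal bounds.* For $t\in[S_n,T_n]$ put

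$$
\begin{aligned}
\beta_i(t)&=\hat u_i'(G'\lambda^\circ(t)-\kappa(t))+hb'q^\circ(t)\\
&=\hat u_i'(G'\lambda^\circ+H'q^\circ-\kappa)(t)+q^\circ(t)'(hb-H\hat u_i).
\end{aligned}
$$

This function is affine and nonnegative. It is at least $\rho|\hat u_i|$, except possibly after the midpoint of a leaf interval. Likewise $(G'\lambda^\circ-\kappa)'r\ge\rho|r|$ for $r\in R$ at switching times. Applying (17) to the given primal solution and the sampled dual solution gives

$$
\sum_n\pi_nA_n\le C,\qquad A_n=\sum_i\beta_i(t_{i-1})+\rho|r^-|+\rho|r^+|.
$$

At nonleaf nodes, $\sum_i|\hat u_i|\le A_n/\rho$. Let $\tilde A_n$ be $1$ plus the sum of $A_k$ along the path from the root to $n$. Since the depth is bounded, $\sum_n\pi_n\tilde A_n\le C$. The dynamics give $|\hat y_0|\le C\tilde A_n$ at every node, and $|\hat y_m|,|y^{\rm out}|\le C\tilde A_n$ at nonleaf nodes. Feasibility of $p^\circ$ gives $d'\hat x_m\le(p^\circ)'\hat y_m$. This proves all the primal bounds except the one on $c'\sum_i\hat u_i+d'\hat x_m$ at leaves.

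At a leaf we have

$$
\beta_i(T)\le C\big(\beta_i(t_{i-1})+h\big).\tag{18}
$$

Indeed, if $t_{i-1}$ lies after the midpoint, then $\beta_i(T)\le2\beta_i(t_{i-1})$, because $\beta_i$ is affine and nonnegative. Otherwise $|\hat u_i|\le\beta_i(t_{i-1})/\rho$, and (18) follows from the definition of $\beta_i$. Moreover,

$$
\tau_n(c-G'p^\circ)'\hat u_i=\beta_i(T)-\beta_i(S_n)-hb'\big(q^\circ(T)-q^\circ(S_n)\big).
$$

Summing and using (18) yields $(c-G'p^\circ)'\sum_i\hat u_i\le C(1+A_n)$. Therefore

$$
c'\sum_i\hat u_i+d'\hat x_m\le(c-G'p^\circ)'\sum_i\hat u_i+(p^\circ)'(\hat y_0+\tau_na)\le C\tilde A_n.
$$

*Dual bounds.* Put $\beta_i^*(t)=\hat p_i'y^\circ(t)-hd'x^\circ(t)$. This function is affine and nonnegative. It is at least $\rho|\hat p_i|$, except possibly before the midpoint of the root interval. Also $\eta'y^\circ\ge\rho|\eta|$ for $\eta\in X^*$ at switching times. Applying (17) to the sampled primal solution and the given dual solution gives

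$$
\sum_n\pi_nA_n^*\le C,\qquad A_n^*=\sum_i\beta_i^*(t_i)+\rho|\eta^-|+\rho|\eta^+|.
$$

Let $\tilde A_n^*=1+\sum_k(\pi_k/\pi_n)A_k^*$, summed over $n$ and its descendants. Again $\sum_n\pi_n\tilde A_n^*\le C$. The backward recursion gives $|\hat\lambda_m|\le C\tilde A_n^*$ at every node, and $|\hat\lambda_0|,|\lambda^{\rm in}|\le C\tilde A_n^*$ at nonroot nodes.

Feasibility of $u^\circ$ and (14) give

$$
\ell_0\ge(a-Gu^\circ)'\hat\lambda_0+\kappa(t_0)'u^\circ.
$$

This bounds $-\ell_0$ at nonroot nodes. At the root, the argument for (18) gives $\beta_i^*(0)\le C(\beta_i^*(t_i)+h)$, and so

$$
-\tau_o(a-Gu^\circ)'\hat p_i\le\beta_i^*(0)-\beta_i^*(T_o)+Ch\le C(\beta_i^*(t_i)+h).
$$

Since $\hat\lambda_0=\hat\lambda_m+\sum_i\hat p_i$, we obtain $-\ell_0\le C\tilde A_o^*$. Take $M_n=C(\tilde A_n+\tilde A_n^*)$. □

**Theorem 5.** *For a strongly feasible SSCCP,*

$$
v(P)=v(D^+),\qquad v(D)=v(P^+),\tag{19}
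$$

*and these values are finite. The duality gap is therefore $v(P^+)-v(P)$. Moreover, $v(P_m)\to v(P)$ and $v(D_m)\to v(D)$. If the program is also regular, then*

$$
0\le v(P)-v(P_m)\le\frac\Gamma m,\qquad0\le v(D_m)-v(D)\le\frac\Gamma m,\tag{20}
$$

*where $\Gamma$ depends only on the quantities listed at the end of Section 4.*

*Proof.* In either version of the mixed program, take a feasible pair whose values differ by at most $1/m$. Replace each solution by $1-\sigma$ times itself plus $\sigma$ times the sampled reference solution. Here $\sigma=0$ in the regular case, and $\sigma\in(0,1]$ is fixed otherwise. The values now differ by at most $1/m+C\sigma$. Choose numbers $M_n$ from Lemma 4 that serve both the original pair and the new one.

*Step 1: witnesses.* Choose

- a witness $\hat x_0$ for $\hat y_0$ at nonroot nodes;
- a witness $\hat q_m$ for $G'\hat\lambda_m-\kappa(t_m)$ at nonleaf nodes;
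- in version I, a witness $\tilde x$ for $y^{\rm out}$ at nonleaf nodes;
- in version II, a witness $\tilde q$ for $G'\lambda^{\rm in}-\kappa(t_0)$ at nonroot nodes.

In the regular case these can have norm at most $W_n=CM_n$. Otherwise, since $M_n\le C/\pi_n$, Lemma 2 provides witnesses with a bound $W_n$ that depends on $\sigma$ and the program but not on $m$. Also set $\hat x_0=x^\circ(0)$ at the root and $\hat q_m=q^\circ(T)$ at the leaves.

Now (10), (11), (13), and (14) hold in full. Passing from the mixed objectives to the true integrals (12) and (15) lowers the primal contribution of a node, and raises its dual contribution, by

$$
\frac h2\Big(c'\sum_i\hat u_i+d'\hat x_m-d'\hat x_0\Big)\qquad\text{and}\qquad\frac h2(\ell_m-\ell_0),\tag{21}
$$

respectively.

*Step 2: version I.* The dual solution, with the $\eta^\pm$ as its junction variables, is feasible for $D^+$. At each nonleaf node of the primal solution, replace $\hat u_m$ by $\hat u_m+r^+$, replace $\hat x_m$ by $\tilde x$, and delete the impulse. Since $r^+\in R$, the result is feasible for $P_m$. The additional loss at the node is

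$$
\frac h2\big(d'\hat x_m-d'\tilde x-c'r^+\big).\tag{22}
$$

*Step 3: version II.* The primal solution, with its impulses, is feasible for $P^+$. In the dual solution $\eta^+=0$. At each nonroot node, replace $\hat p_1$ by $\hat p_1+\eta^-$, replace $\hat q_0$ by $\tilde q$, and delete $\eta^-$. Since $\eta^-\in X^*$, the result is feasible for $D_m$. The additional cost at the node is

$$
\frac h2\big(a'\lambda^{\rm in}+b'\tilde q-\ell_0\big).\tag{23}
$$

*Step 4: conclusion.* By Lemma 4, each quantity in (21)–(23) is at most $Ch(M_n+W_n)$. Let $\epsilon_m$ be the larger, over the two versions, of

$$
C\sigma+\frac Cm\sum_n\pi_n(M_n+W_n).
$$

Steps 2 and 3 and Proposition 1 give

$$
v(D^+)-\epsilon_m\le v(P_m)\le v(P)\le v(D^+),
$$

$$
v(P^+)\le v(D)\le v(D_m)\le v(P^+)+\epsilon_m.
$$

All values are finite, since the reference solutions are feasible. In the regular case $\epsilon_m\le C/m$. Otherwise let $m\to\infty$ and then $\sigma\to0$. □

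We can now state the *junction condition*:

> **(J)** The pairing (7) is nonnegative for every state transition and every price transition.

This condition depends only on the probabilities $\theta_j$, the cones $X_k$, and the cones of impulse effects $\{(G_kr,\bar\kappa_k'r):r\in R_k\}$. We regard two junctions as *the same* if these objects agree. For polyhedral data, (J) can be checked by solving one linear program for each generator of the cone (5).

**Theorem 6.** *Consider a strongly feasible SSCCP.*

*(i) If all its junctions satisfy (J), then $v(P)=v(D)$.*

*(ii) If one of its junctions violates (J), then there is a strongly feasible two-stage SSCCP with the same junction and with $v(P)<v(D)$.*

*Thus such a junction satisfies (J) if and only if strong duality holds for every strongly feasible two-stage program that has it.*

*Proof.* (i) Proposition 1 and (J) give $v(P^+)\le v(D^+)$. By (19), this says $v(D)\le v(P)$.

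(ii) Rescale the probabilities so that $\pi_n=1$. Take transitions $(y_k,r_k)$ and $(\lambda_k,\eta_k)$ with $B<0$. The reference solutions provide transitions $(y^\circ,0)$ and $(\lambda_k^\circ,0)$ with strictly feasible witnesses $x_k^\circ,q_k^\circ$. Move the violating transitions slightly toward these. Then $B$ remains negative, and by Lemma 2 the vectors $y_k$ and $G_k'\lambda_k-\bar\kappa_k$ have witnesses $x_k$ and $q_k$.

*Construction.* Place $n$ on $[0,1]$ and its children on $[1,2]$, keeping their matrices and cones. Strong feasibility ensures that these cones and their duals have interior points. Set $\alpha=0$, $a_k=0$, and $b_k=\varepsilon\bar b_k$, with $\bar b_k\in\operatorname{int}\mathcal K_{2k}$ and $\varepsilon>0$. Then make the following choices in order.

1. Choose $e_j$ so that $p_j=\lambda_j-e_j$ and $p_j^\circ=\lambda_j^\circ-e_j$ lie in $\operatorname{int}\mathcal K_{1j}^*$.
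2. Put $p_n=0$. Choose $p_n^\circ\in\operatorname{int}\mathcal K_{1n}^*$ so small that $q_n^\circ$ is a strictly feasible witness for $G_n'(\lambda_n^\circ+p_n^\circ)-\bar\kappa_n$.
3. Choose $d_k$ so that $F_k'p_k-d_k$ and $F_k'p_k^\circ-d_k$ lie in $\operatorname{int}\mathcal K_{4k}^*$.

Define

$$
\lambda_k(t)=\lambda_k+(1-t)p_k,\qquad\lambda_k^\circ(t)=\lambda_k^\circ+(1-t)p_k^\circ,
$$

$$
\kappa_n(t)=\bar\kappa_n,\qquad\kappa_j(t)=(2-t)\bar\kappa_j+(t-1)G_j'e_j.
$$

Then $\lambda_j(2)=e_j$ and

$$
G_j'\lambda_j(t)-\kappa_j(t)=(2-t)(G_j'\lambda_j-\bar\kappa_j).\tag{24}
$$

Both statements also hold for $\lambda_j^\circ$.

Finally, append controls $w^+,w^-$ whose coordinates lie in $[0,\mu]$. They add $w^+-w^-$ to $\dot y_k$ and earn $\lambda_k(t)'(w^--w^+)$. Being bounded, they do not change the junction. For a dual path $\Lambda(t)$, their dual constraints are $q^\pm\ge0$ and $q^\pm\ge\pm(\Lambda(t)-\lambda_k(t))$.

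*The gap.* Use the paths $\lambda_k(t)$, the witnesses $q_n$ and $(2-t)q_j$, the jumps $\eta_k$, and $q^\pm=0$. By (24), this is feasible for $D^+$. Its value is $O(\varepsilon)$, independently of $\mu$.

For $P^+$, keep the original controls at zero. Hold the state at zero until time $1-\delta$, and then use $w^\pm$ to move it linearly to $y_n$ at time 1. Apply the impulses $r_k$. In scenario $j$, move linearly from $y_j$ to zero on $[1,1+\delta]$, and stay there. Take the corresponding multiples of $x_k$ as witnesses. This is feasible for large $\mu$, and its value is

$$
-\lambda_n'y_n+\bar\kappa_n'r_n+\sum_j\theta_j(\bar\kappa_j'r_j+\lambda_j'y_j)+O(\delta)=-B+O(\delta).
$$

Choose $\varepsilon$ and $\delta$ small, and then $\mu$ large. By (9),

$$
v(P)\le v(D^+)<v(P^+)\le v(D).
$$

*Strong feasibility.* Choose small constant controls $u_k\in\operatorname{int}\mathcal K_{3k}$ with $b_k-H_ku_k\in\operatorname{int}\mathcal K_{2k}$. After enlarging $\mu$, constant interior values of $w^\pm$ produce the state $ty^\circ$ in the first stage and $y^\circ$ in the second. The witnesses $tx_n^\circ$ and $x_j^\circ$ complete a primal reference solution.

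For the dual, use $\lambda_k^\circ(t)$, the witnesses $q_n^\circ$ and $(2-t)q_j^\circ$, and large positive constants $q^\pm$. All constraints are strict apart from the permitted exceptions at times $0$ and $2$. □

**Corollary 7.** *Each of the following implies (J).*

*(a) $G_jR_j\subseteq X_j$ for all $j$, and either $R_n=\{0\}$ or $\bigcap_jX_j\subseteq X_n$.*

*(b) $X_n\subseteq X_j$ for all $j$, and for each $r\in R_n$ there are $\tilde r_j\in R_j$ with $G_j\tilde r_j=G_nr$ and $\sum_j\theta_j\bar\kappa_j'\tilde r_j\ge\bar\kappa_n'r$.*

*In particular, a strongly feasible SSCCP has no gap if all control sets $\{u\in\mathcal K_3:b-Hu\in\mathcal K_2\}$ are bounded, or if every $X_n$ is the whole space. The strong duality statement of [1, Theorem 11] also follows.*

*Proof.* In case (a), $z=y_j+G_jr_j\in X_j$ for every $j$, and either alternative gives $z\in X_n$. Apply (8).

In case (b), replace $r_n$ by $0$ and $r_j$ by $r_j+\tilde r_j$, where the $\tilde r_j$ correspond to $r=r_n$. This preserves all $y_k$ and does not increase (7). The new intermediate state is $y_n\in\bigcap_kX_k$, so the new pairing is nonnegative.

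A nonempty bounded control set has recession cone $R=\{0\}$, so both special cases fall under (a). Conditions (2) give $X_o\subseteq X_j$, $R_o\subseteq R_j$, and $\sum_j\theta_j\bar\kappa_j=\bar\kappa_o$. Hence (b) holds with $\tilde r_j=r$, and Lemma 3 supplies strong feasibility. □

## 6. The Approximation Algorithm

Given an accuracy $\delta>0$, solve $P_m$ and $D_m$ for $m=1,2,4,\dots$ until their values differ by at most $\delta$. Their feasible solutions are feasible for $P$ and $D$, so the stopping test certifies the accuracy.

For a strongly feasible program satisfying (J), the procedure stops by Theorems 5 and 6. If the program is also regular, it stops with $m\le\max(1,4\Gamma/\delta)$. Each discretization has $O(m)$ blocks of variables and constraints per node. When (J) fails, (20) still bounds the error of $P_m$ for strongly feasible regular programs, although $D_m$ may no longer certify it.

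### 6.1. Nonregular Cones

Regularity cannot be omitted from (20), even under (J). Take one scenario with stages $[0,1]$ and $[1,2]$, and again let subscripts on vectors denote coordinates. Set $\alpha=(1,-1)'$, $a=c=e=0$, $G=(1,0)'$, $H=0$, $b=1$, and $\mathcal K_2=\mathcal K_3=\mathbb R_+$.

- In stage 1, let $\gamma=1$, $\mathcal K_1=\mathbb R_+^2$, $\mathcal K_4=\{x\in\mathbb R^3:x_1,x_3\ge0,\ x_1x_3\ge x_2^2\}$, $Fx=(x_1,-x_2)'$, and $d'x=-x_3$.
- In stage 2, let $\gamma=-1$, $\mathcal K_1=\mathbb R_+\times\mathbb R_-$, $\mathcal K_4=\mathbb R_+$, $F=0$, and $d=-1$.

Reference solutions are given by $u=0.1$ and $q=1$ throughout, with $x=(1/2,2,9)'$, $p=(1,1)'$ in stage 1 and $x=1$, $p=(2,-1)'$ in stage 2. Corollary 7(a) applies.

The least running cost in stage 1 is $1/y_1\ge1$. Selling almost all the stock just before time 1 shows that $v(P)=0$. In $P_m$, a solution with $y_1(1)=s$ has value at most

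$$
(1-s)-\Big(1-\frac h2\Big)-\frac h{2s}\le\frac h2-\sqrt{2h}.
$$

The error is therefore at least of order $m^{-1/2}$. Nonuniform partitions restore the order $1/m$.

**Proposition 8.** *Suppose the SSCCP is strongly feasible, with reference solutions that are strict at times $0$ and $T$ as well. There is $\Gamma$ such that, for every $m$, the bounds (20) hold with $P_m$ and $D_m$ formed on suitable partitions having $m$ intervals per node.*

*Proof.* Constants in this proof may depend on the whole program. Take a $1/m$-optimal solution of $P$. The identity in the proof of Proposition 1, applied with the dual reference solution, bounds $\int|u|$ in every node. Divide each node into $m$ intervals on which $\int(1+|u|)=O(1/m)$.

Replace $u$ and $x$ by their averages on each interval. The state is unchanged at the partition points, and on each interval it lies within $O(1/m)$ of the average of the old state. Hence the $\mathcal K_1$ constraint is violated by $O(1/m)$, the other constraints hold, and the objective changes by $O(1/m)$.

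Mixing with the reference solution, with weight $O(1/m)$, restores feasibility. At each partition point inside a node, keep the one-sided value of $x$ with larger $d'x$, and interpolate linearly. This preserves feasibility and does not lower the objective.

For $D$, apply the same argument to $p,q,\lambda$, using the primal reference solution to bound $\int|p|$. □

The proposition asserts that these partitions exist. It does not give a method for computing them.

### 6.2. Arbitrary Distributions

Consider two stages with $e=0$, and let the second-stage data be functions of a random element $\xi$. Define $P,D,P^+,D^+$ and (J) with expectation in place of $\sum_j\theta_j$. All variables, including transitions, are bounded and jointly measurable, and constraints hold almost surely. Proposition 1 holds with the same proof.

Suppose the matrices and cones take finitely many values and the vectors $a,b,\gamma,c,d$ are bounded. For $\varepsilon>0$, split the range of $\xi$ into finitely many cells on which the matrices and cones are constant and the vectors vary by at most $\varepsilon$. Discard null cells and replace the vectors by their cell means. This gives an SSCCP on a finite tree, whose programs we mark with a bar.

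**Theorem 9.** *In this setting, suppose there are bounded reference solutions that satisfy every cone constraint with a common margin $\rho>0$, for all $t$ and almost all $\xi$. Then (19) holds, and (J) implies $v(P)=v(D)$. If the program is also regular, then for small $\varepsilon$, $1/m$-optimal solutions of $\bar P_m$ and $\bar D_m$ yield feasible solutions of $P$ and $D$ within $C(1/m+\varepsilon)$ of their respective optimal values.*

*Proof.* The cell means of the reference solutions are reference solutions of the barred program, with the same bounds and margin. Hence Theorem 5 applies to it. Its optimal values, and $\Gamma$ in the regular case, are bounded independently of $\varepsilon$.

Regard the controls, witnesses, and junction variables of a feasible barred solution as functions of $\xi$ that are constant on cells. With the true data, the objective value and the linking equations are unchanged, and each cone constraint is violated by at most $C\varepsilon$. Mixing with the reference solution, with weight $C\varepsilon$, restores feasibility. Thus

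$$
v(P)\ge v(\bar P)-C\varepsilon,\qquad v(P^+)\ge v(\bar P^+)-C\varepsilon,
$$

$$
v(D)\le v(\bar D)+C\varepsilon,\qquad v(D^+)\le v(\bar D^+)+C\varepsilon.
$$

By (19) for the barred program, both $v(D^+)-v(P)$ and $v(D)-v(P^+)$ are at most $2C\varepsilon$. They are nonnegative by (9), so letting $\varepsilon\to0$ proves (19). Under (J), Proposition 1 then gives $v(P)=v(D)$.

In the regular case,

$$
v(P)=v(D^+)\le v(\bar P)+C\varepsilon\le v(\bar P_m)+\Gamma/m+C\varepsilon.
$$

The conversion above therefore turns a $1/m$-optimal solution of $\bar P_m$ into a solution of the stated quality. For the dual, use

$$
v(D)=v(P^+)\ge v(\bar D)-C\varepsilon\ge v(\bar D_m)-\Gamma/m-C\varepsilon.\qquad\square
$$

## 7. Conclusion and Future Work

For a strongly feasible SSCCP on a finite tree, a duality gap can arise only at the switching times. There the dual cannot exclude a pair of impulses that passes through an infeasible state. Condition (J) is exactly the property of a junction that rules out such a gap in every strongly feasible two-stage program sharing it. The nested cones and preserved means of [1] are one way to satisfy (J), and bounded controls are another.

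We leave three questions open: the complexity of verifying (J), efficient computation of the partitions in Proposition 8, and the form of the condition when a switching time has a continuous distribution.

## References

[1] X. Wang, "Stochastic separated continuous conic programming: strong duality and a solution method," *Mathematical Problems in Engineering*, vol. 2014, Article ID 896591, 2014.

[2] X. Wang, S. Zhang, and D. D. Yao, "Separated continuous conic programming: strong duality and an approximation algorithm," *SIAM Journal on Control and Optimization*, vol. 48, no. 4, pp. 2118–2138, 2009.

[3] R. Bellman, "Bottleneck problems and dynamic programming," *Proceedings of the National Academy of Sciences*, vol. 39, pp. 947–951, 1953.

[4] E. J. Anderson, *A Continuous Model for Job-Shop Scheduling*, Ph.D. thesis, University of Cambridge, 1978.

[5] M. C. Pullan, "A duality theory for separated continuous linear programs," *SIAM Journal on Control and Optimization*, vol. 34, no. 3, pp. 931–965, 1996.

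[6] G. Weiss, "A simplex based algorithm to solve separated continuous linear programs," *Mathematical Programming*, vol. 115, no. 1, pp. 151–198, 2008.

[7] E. Shindin and G. Weiss, "Symmetric strong duality for a class of continuous linear programs with constant coefficients," *SIAM Journal on Optimization*, vol. 24, 2014; arXiv:1403.0112.

[8] E. Shindin and G. Weiss, "Structure of solutions for continuous linear programs with constant coefficients," *SIAM Journal on Optimization*, vol. 25, 2015; arXiv:1403.2186.

[9] X. Wang, "The duality theory for generalized separated continuous conic programming," in *Proceedings of the 4th International Symposium on Computational Intelligence and Design*, pp. 335–339, 2011.

[10] R. T. Rockafellar, "State constraints in convex control problems of Bolza," *SIAM Journal on Control*, vol. 10, pp. 691–715, 1972.

[11] R. T. Rockafellar, "Dual problems of Lagrange for arcs of bounded variation," in *Calculus of Variations and Control Theory*, pp. 155–192, Academic Press, 1976.

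[12] T. Pennanen and A.-P. Perkkiö, "Duality in convex problems of Bolza over functions of bounded variation," *SIAM Journal on Control and Optimization*, vol. 52, 2014; arXiv:1309.2121.

[13] G. Fusco and M. Motta, "No infimum gap and normality in optimal impulsive control under state constraints," arXiv:2011.07853, 2020.

[14] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards*, vol. 49, pp. 263–265, 1952.

[15] A. Shapiro, "On duality theory of conic linear problems," in *Semi-Infinite Programming*, M. A. Goberna and M. A. López, Eds., pp. 135–165, Kluwer, 2001.
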